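# On the Number of Cuts Needed to Approximate a Mixed Integer Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixed integer linear set with $n\ge 2$ free integer variables, $k$ nonnegative continuous variables and coefficients of at most $\varphi$ bits. We ask how many cuts in the continuous variables are needed to approximate its hull within a factor $\alpha$, for all nonnegative objectives at once. Fix the numbers of variables and equations, with $k\ge 3\cdot 2^{n-2}$, and allow at least one side equation on the continuous variables. For $\alpha\ge n+1+\epsilon$, the worst-case answer is $\Theta\big((1+\varphi/\log\alpha)^{2^{n-2}}\big)$. For the $n$-row corner model, which has no side equation, the exponent lies between $2^{n-3}$ and $2^{n-3}+n-1$ when $n\ge3$ and both $k$ and $\alpha$ exceed constants depending on $n$. The upper bounds come from a sharp counting theorem for lattice-free polyhedra with prescribed facet directions.

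## 1 Introduction

We study mixed integer sets of the form

$$
x=f+\sum_{j=1}^k r^js_j,\qquad \sum_{j=1}^k a^js_j=a^0,\qquad x\in\mathbb Z^n,\quad s\in\mathbb R^k_+, \tag{1}
$$

where $f,r^j\in\mathbb Q^n$ and $a^j\in\mathbb Q^p$. There are $p$ *side equations* and $q=n+p$ equations in all. An instance has *size* $\varphi\ge1$ if all numerators and denominators are at most $2^\varphi$ in absolute value.

A *solution* is a vector $s$ that satisfies (1) for some $x$. We assume that solutions exist and that $0$ is not one of them. Let $Q$ be the sum of $\mathbb R^k_+$ and the convex hull of the solutions. When $p=0$ we speak of the *corner model*. In that case $Q$ is the polyhedron $R_f(r^1,\dots,r^k)$, studied for $n=2$ by Andersen, Louveaux, Weismantel and Wolsey [1].

A vector $c\ge 0$ is *valid* if the cut $cs\ge1$ holds on $Q$. For $\alpha\ge1$, let $\alpha Q=\{s:\alpha s\in Q\}$. We denote by $N_\alpha(Q)$ the least number $N$ of valid vectors $c^1,\dots,c^N$ such that

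$$
\{s\ge0:\ c^is\ge1,\ i=1,\dots,N\}\subseteq\alpha Q .
$$

Equivalently, these cuts prove at least $1/\alpha$ of the optimal value of (1) for every nonnegative objective. This measure of strength is due to Goemans [14].

### 1.1 Motivation

Basu, Bonami, Cornuéjols and Margot [7] applied Goemans' measure to the two-row corner model. They proved that the triangle closure and the quadrilateral closure lie in $2Q$, and that the split closure has no finite guarantee. Awate, Cornuéjols, Guenin and Tunçel [4] improved the constants. Andersen, Wagner and Weismantel [2] considered more rows. Averkov, Basu and Paat [3] showed that lattice-free sets with at most $i$ facets give a finite factor for $n$ rows exactly when $i>2^{n-1}$.

These results say which kinds of cuts are needed, and each allows all cuts of the given kind. A linear program receives a finite list, so one would also like to know how long the list must be.

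The related counting results concern exact descriptions. With fixed numbers of variables and constraints, an integer hull has $O(\varphi^{n-1})$ vertices [11], this is tight [5], and the bound extends to mixed integer hulls [16]. See [10] for recent work on edges. The two-row corner model has polynomially many facets [8].

The vertex bounds, combined with the Upper Bound Theorem, bound $N_\alpha$ by a power of $\varphi$ whose exponent grows with $k$. So does rounding the coefficients to a geometric grid, as in multiobjective optimization [18]. We determine the correct worst-case exponent for factors above $n+1$.

### 1.2 Results

**Theorem 1.1.** *Fix $n\ge2$, $p\ge1$, $k\ge3\cdot2^{n-2}$ and $\epsilon>0$. Uniformly in $\varphi\ge1$ and $\alpha\ge n+1+\epsilon$, the maximum of $N_\alpha(Q)$ over instances of size $\varphi$ is*

$$
\Theta\Big(\big(1+\varphi/\log\alpha\big)^{2^{n-2}}\Big).
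$$

Thus the exponent doubles with each integer variable. It stays the same even for factors as large as $2^{\varphi^{o(1)}}$. The next theorem lets the number of columns vary.

**Theorem 1.2.** *Fix $n\ge2$, $p\ge0$ and $\epsilon>0$.*

*(i) If $\alpha\ge q+\epsilon$, then $N_\alpha(Q)=O\big(k^{(q-1)2^n}(1+\varphi/\log\alpha)^{2^{n-2}}\big)$.*

*(ii) If $p\ge1$, there are instances with arbitrarily large $k$ and size $O(\log k)$ such that $N_\alpha(Q)=\Omega(k^{(n-1)2^n})$ for every $\alpha$.*

In the corner model, a large enough factor roughly halves the exponent. Let $\omega_n\ge1$ be the flatness constant, recalled in Section 3.

**Theorem 1.3.** *Fix $n\ge2$ and let $p=0$.*

*(i) If $n\ge3$ and $\alpha\ge4n\omega_n$, then*
$$N_\alpha(Q)=O\big(k^{(n-1)2^{n-1}+n}(1+\varphi/\log\alpha)^{2^{n-3}+n-1}\big).$$

*(ii) For all $\varphi\ge1$ and $\alpha\ge2$, there is an instance of size $\varphi$ with $k=n$ and $N_\alpha(Q)=\Omega((1+\varphi/\log\alpha)^{n-1})$. If $n\ge3$, there is one with $k=3\cdot2^{n-3}$ and $N_\alpha(Q)=\Omega((1+\varphi/\log\alpha)^{2^{n-3}})$.*

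*(iii) If $n\ge3$ and $\alpha\ge2$, there are instances with arbitrarily large $k$ and size $O(\log(k\alpha))$ such that $N_\alpha(Q)=\Omega(k^{(n-2)2^{n-1}})$.*

For fixed $k\ge n$ and $\alpha\ge n+\epsilon$, Theorems 1.2(i) and 1.3(ii) match when $n=2$ or $3$. The two-row model of [7] needs $\Theta(1+\varphi/\log\alpha)$ cuts in the worst case, and the three-row model needs the square of this.

All the upper bounds rest on the following geometric statement. Given affine functions $\ell_1,\dots,\ell_m$ on $\mathbb R^n$ and $\rho\in(0,\infty]^m$, let

$$K(\rho)=\{x:\ \ell_j(x)\le\rho_j,\ j=1,\dots,m\}.$$

Call $\rho$ *free* if $K(\rho)\cap\mathbb Z^n=\emptyset$.

**Theorem 1.4.** *Let $n\ge2$, $\Delta\ge2$, $\epsilon>0$ and $\beta\ge1+\epsilon$. There is a list of at most*

$$C(n,m,\epsilon)\,\big(1+\log\Delta/\log\beta\big)^{2^{n-2}}$$

*free vectors with the following property. Every free $\rho\in(0,\infty)^m$ with $K(\rho)\subseteq[-\Delta,\Delta]^n$ satisfies $\rho\le\beta\rho'$ for some $\rho'$ in the list.*

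By the theorem of Doignon, Bell and Scarf [12, 9, 19], a finite system of linear inequalities without integral solutions has a subsystem of at most $2^n$ inequalities without integral solutions. This suggests $2^n$ independent parameters. Theorem 1.4 says that only a quarter as many can vary independently, and the lower bound in Theorem 1.1 shows that a quarter is best possible.

We do not determine the order of $N_\alpha$ for factors below the stated thresholds, nor the exact exponent of the corner model for $n\ge4$. The constants in our upper bounds are very large.

## 2 Cuts vs. lattice-free polyhedra

In this section we deduce Theorem 1.2(i) and the upper bound of Theorem 1.1 from Theorem 1.4.

**Lemma 2.1.** *Fix $n\ge2$, $p$ and $\epsilon$. Let $\alpha\ge q+\epsilon$ and let $\Delta\ge2$ be an integer. There is a list of*
$$O\big(k^{(q-1)2^n}(1+\log\Delta/\log\alpha)^{2^{n-2}}\big)$$
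*vectors $c'\ge0$ with two properties. Each satisfies $c's\ge1$ for all solutions with $\|x\|_\infty\le\Delta$. For every valid $c$, one of them satisfies $c'\le\alpha c$.*

*Proof.* Put $v^j=(r^j,a^j)\in\mathbb R^q$. Let $\mathcal U$ be the set of unit vectors that are orthogonal to $q-1$ independent vectors among the $v^j$ and the coordinate vectors. Then $|\mathcal U|=O(k^{q-1})$. For $y\in\mathbb R^q$, put $\ell_y(x)=y\cdot(x-f,a^0)$.

Since the list will be finite, a limit argument lets us assume $c>0$. Put $\gamma_y=\max_j(yv^j)^+/c_j$. We claim that for each $x\in\mathbb Z^n$ there is $y\in\mathcal U$ with

$$\ell_y(x)>0\quad\text{and}\quad \ell_y(x)\ge\gamma_y/q.$$

By linear programming duality, some $\bar y$ satisfies $\ell_{\bar y}(x)\ge1$ and $\bar yv^j\le c_j$ for all $j$. The hyperplanes orthogonal to the $v^j$ and to the coordinate vectors cut $\mathbb R^q$ into pointed cones generated by elements of $\mathcal U$. In a cone containing $\bar y$, write $\bar y$ as a sum of at most $q$ terms $\lambda y$ with $\lambda>0$ and $y\in\mathcal U$. There is no cancellation in the products with $v^j$, so each term satisfies $\lambda yv^j\le c_j$, that is, $\lambda\gamma_y\le1$. One term has $\lambda\ell_y(x)\ge1/q$. This proves the claim.

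Put $\rho_y=\gamma_y/(q+\epsilon/2)$ if $\gamma_y>0$, and take $\rho_y>0$ sufficiently small otherwise. Then the system

$$\ell_y(x)\le\rho_y\ \ (y\in\mathcal U),\qquad \pm x_i-\Delta\le\tfrac12\ \ (i=1,\dots,n)$$

has no integral solution. By the Doignon–Bell–Scarf theorem, this remains true with $\mathcal U$ replaced by a subset $I$ of at most $2^n$ elements.

For each possible $I$, apply Theorem 1.4 to these $|I|+2n$ affine functions, with $\Delta+1$ in place of $\Delta$ and $\beta=\alpha/(q+\epsilon/2)$. For each resulting $\rho'$, list the vector

$$c'_j=\max_{y\in I}\,(yv^j)^+/\rho'_y .$$

A solution with $\|x\|_\infty\le\Delta$ has $\ell_y(x)>\rho'_y$ for some $y\in I$, so $c's\ge1$. If $\rho\le\beta\rho'$, then $c'\le\alpha c$. ∎

*Proof of Theorem 1.2(i).* It suffices to show that all vertices of $Q$ have $\|x\|_\infty\le2^{O(\varphi)}$, with a constant depending only on $q$. The listed vectors are then valid.

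A vertex $s$ is a basic solution for its own $x$, so it uses at most $q$ columns. Restrict to these columns and write $s=s^0+\sum_{i\le q}\lambda_ig^i$ with $\lambda_i\ge 0$. Here $s^0$ is a convex combination of basic feasible solutions of the side equations. The $g^i$ are extreme rays of size $O(\varphi)$, scaled so that $\sum_jr^jg^i_j$ is integral. If $\lambda_i\ge1$, then $s-g^i$ is a smaller solution, which is impossible. The bound follows. ∎

*Proof of the upper bound in Theorem 1.1.* Let $s^1,s^2,\dots$ be the vertices and extreme rays of $\{s\ge0:\sum_ja^js_j=a^0\}$. Substituting $s=\sum_i\lambda_is^i$ gives an instance in $\lambda$ with one side equation, $O(1)$ columns and size $O(\varphi)$. If $c$ is valid for $Q$, then $(cs^i)_i$ is valid for the new instance.

Take the list constructed above for the new instance, where $q=n+1$. For each listed $c'$, take the $O(1)$ vertices of $\{\gamma\ge0:\gamma s^i\ge c'_i\text{ for all }i\}$. They are valid for $Q$. For every valid $c$, the vector $\alpha c$ lies in one of these polyhedra, so it is at least a convex combination of the chosen vertices. ∎

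## 3 Tools

In Sections 3 to 5 we assume $0<\epsilon\le1$ and $b\ge1+\epsilon$. Implied constants never depend on $b$, on $\Delta$ or on the affine functions. For centrally symmetric convex sets, $E\asymp E'$ means that each is contained in an $O(1)$ multiple of the other.

Let $S\subseteq\mathbb R^n$ be a rational subspace of dimension $d$. A *direction* on $S$ is a nonzero linear function that is integral on $S\cap\mathbb Z^n$. For a convex body $E=-E$ in $S$, put $\|\pi\|_E=\max_E\pi$. Let $\lambda_i(E)$ be the successive minima of $E$ with respect to $S\cap\mathbb Z^n$, and let $\lambda_i^*(E)$ be those of the norm $\|\cdot\|_E$ on directions. We use four classical facts [6, 15].

- A convex body in $\mathbb R^d$ with no integral point in its interior has width at most $\omega_d$ in some direction (flatness theorem).
- $1\le\lambda_i(E)\lambda^*_{d+1-i}(E)=O(1)$ (Mahler).
- A symmetric convex body in $\mathbb R^d$ containing $N$ integral points has volume at most $2^dN$ (van der Corput).
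- A convex body $K\subseteq\mathbb R^d$ contains a translate of $(K-K)/(d+1)$.

Define
$$\operatorname{sz}(E)=\max\{1,\ \log_b(1/\lambda_2(E))\},$$
with $\operatorname{sz}(E)=1$ if $\dim E\le1$. This quantity is monotone under inclusion, also between bodies of different dimensions.

### 3.1 An easy lemma

**Lemma 3.1.** *Let $G=-G$ be a convex body containing $N$ points of a lattice $\Gamma$ of rank at most $n$, and let $h$ be an affine function. The numbers $\log|h(z)|$, for $z\in G\cap\Gamma$ with $h(z)\ne0$, lie in $n+1$ intervals of length $O(\log 2N)$.*

*Proof.* Restrict to the span of $G\cap\Gamma$, of dimension $d$. By van der Corput's theorem, lattice simplices in $G$ have normalized volume at most $V=d!\,2^dN$. By Cramer's rule, any $d+2$ points of $G\cap\Gamma$ satisfy a nontrivial affine relation with integer coefficients of absolute value at most $V$.

The values of $h$ satisfy the same relation. Hence there are no $d+2$ nonzero values of $|h|$ each of which exceeds $(d+1)V$ times the preceding one. A greedy covering gives the intervals. ∎

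### 3.2 Bodies with fixed axes

Let $g_1,\dots,g_d$ be a basis of $S$, where $d\ge2$. For $u\in\mathbb Z^d_+$, put

$$B_u=\operatorname{conv}\{\pm b^{-u_i}g_i\},\qquad \|\pi\|_u=\|\pi\|_{B_u}=\max_ib^{-u_i}|\pi g_i| .$$

Fix a constant $\kappa\ge1$. Call $u$ *thin* if $\|\pi\|_u\le\kappa$ for some direction $\pi$. Every thin vector lies above a minimal thin vector. Counting antichains of logarithms, as we do next, goes back to Shevchenko [20].

**Lemma 3.2.** *Suppose $\operatorname{sz}(B_0)\le T$. There are a set $\Pi$ of $O(1)$ directions and a union $W$ of $O(1)$ intervals of length $O(T)$ with the properties below. Call $u$ easy if $\|\pi\|_u\le1$ for some $\pi\in\Pi$.*

*(i) If $u$ is not easy and $\|\pi\|_u\le b^{\kappa T}$, then $\log_b|\pi g_i|\in W\cup\{-\infty\}$ for all $i$.*

*(ii) All entries of all minimal thin vectors lie in $W$. In particular, there are $O(T^{d-1})$ minimal thin vectors.*

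*(iii) If $d\le3$, the sum of $\operatorname{sz}(B_u)^{d-1}$ over the minimal thin vectors is $O(T^{d-1})$.*

*(iv) For each integer $1\le\theta\le2T$ there are $O((T/\theta)^{d-1})$ vectors $u'\in\mathbb Z^d_+$ with $\operatorname{sz}(B_{u'})=O(\theta)$, such that every $u$ that is not easy and has $\operatorname{sz}(B_u)\le\theta$ lies above one of them.*

*Proof.* Write $\pi_i=\pi g_i$.

(i) By Mahler's theorem, there are $d-1$ independent directions with $\|\pi\|_0\le b^{O(T)}$. Fix two indices $i,j$. Apply the pigeonhole principle to the other $d-2$ coordinates of the integer combinations of these directions with coefficients at most $b^{O(T)}$. We get a direction $\pi^{ij}$ whose coordinates outside $\{i,j\}$ are at most $1$ in absolute value. Its two remaining coordinates are at most $b^R$, where $R=O(T)$.

For each $i$, let $\pi^i$ minimize $|\pi_i|$ among directions with $|\pi_j|\le1$ for all $j\ne i$. Such directions exist by Minkowski's theorem. Let $\mu_i$ be the minimum, and let $\Pi$ consist of all $\pi^{ij}$ and $\pi^i$.

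Suppose $u$ is not easy, and let $u_i$ be its largest entry. Then $b^{u_i}<\mu_i$, and $u_j<R$ for $j\ne i$. Hence every $\pi$ with $\|\pi\|_u\le b^{\kappa T}$ lies in

$$G_i=\{\pi:\ |\pi_i|\le\mu_ib^{\kappa T},\ \ |\pi_j|\le b^{R+\kappa T}\ (j\ne i)\}.$$

This set is covered by $b^{O(T)}$ boxes with side $\mu_i/2$ in coordinate $i$ and side $1$ in the others. By the choice of $\mu_i$, each box contains at most one point of the dual lattice. Apply Lemma 3.1 to the coordinate functions on each $G_i$ with $\mu_i>0$.

Since (i) holds for every constant $\kappa$, we may use it below with a larger constant.

(ii) For a direction $\pi$, let $u(\pi)$ be the least $u\in\mathbb Z^d_+$ with $\|\pi\|_u\le\kappa$. A minimal thin $u$ equals $u(\pi)$ for every $\pi$ with $\|\pi\|_u\le\kappa$. So only $O(1)$ minimal thin vectors are easy. By (i), every entry of the others is $0$ or within $O(1)$ of $W$. Enlarge $W$ accordingly. The count follows because an element of an antichain is determined by $d-1$ of its entries.

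(iii) Let $u=u(\pi)$ and $u'=u(\pi')$ be distinct minimal thin vectors, with $\pi$ and $\pi'$ primitive. Then $\pi$ and $\pi'$ are independent. Put $\delta=\max_i(u'_i-u_i)\ge1$. Since $d\le3$,

$$1/\lambda_2(B_u)\le\lambda_2^*(B_u)\le\kappa b^\delta,$$

so $\operatorname{sz}(B_u)=O(\delta)$. The vector $u'-u$ also has a negative entry. Therefore the orthogonal projections of $u$ and $u'$ along $(1,\dots,1)$ are at distance $\Omega(\delta)$.

The same holds with $u$ and $u'$ exchanged. So the $(d-1)$-dimensional balls around the projections, with radii a small constant times $\operatorname{sz}(B_u)$, are disjoint. By (ii), they lie in $O(1)$ balls of radius $O(T)$. Compare volumes.

(iv) Given $u$, choose $d-1$ independent directions with $\|\pi\|_u\le Cb^\theta$, where $C$ is Mahler's constant. Let $v\le u$ be the least nonnegative integral vector for which they still satisfy this bound. By (i), each entry of $v$ is $0$ or within $O(T)$ of $W$.

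Round the entries of $v$ down to multiples of $\theta$, obtaining $u'$. The chosen directions satisfy $\|\pi\|_{u'}\le Cb^{2\theta}$, so $\operatorname{sz}(B_{u'})=O(\theta)$. Each entry of $u'$ has $O(T/\theta)$ possible values. Keep only the minimal vectors $u'$ that arise in this way. ∎

### 3.3 Slices

Fix $\rho\in(0,\infty)^m$ with $K(\rho)$ bounded, and write $K_t=K(t\rho)$. Note that $\lambda K_t+(1-\lambda)K_{t'}\subseteq K_{\lambda t+(1-\lambda)t'}$ for $0\le\lambda\le1$.

A *flat* is an affine subspace $H$ spanned by its integral points. We write $\vec H$ for the parallel linear subspace. A flat is *live* if it meets $K_1$. For a live flat, put

$$D_H=(K_{1+\epsilon}\cap H)-(K_{1+\epsilon}\cap H).$$

This is a symmetric convex body in $\vec H$.

**Lemma 3.3.** *Let $H$ be a live flat of dimension $d\ge1$, and put $\rho_0=1$.*

*(i) $D_H\asymp\operatorname{conv}\{\pm\rho_{j(i)}g_i: i=1,\dots,d\}$, where the basis $(g_i)$ and the indices $j(i)\in\{0,\dots,m\}$ come from a list of $O(1)$ possibilities that does not depend on $\rho$.*

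*(ii) For each linear function $\pi$ there is a list of $O(1)$ numbers, not depending on $\rho$, one of which is within $O(\|\pi\|_{D_H})$ of all values of $\pi$ on $K_1\cap H$.*

*Proof.* For an affine function $h$ and $t\ge1$, duality gives

$$\phi(t):=\max_{K_t\cap H}h=\min_{(\nu,\eta)}\,(t\,\nu\rho+\eta).$$

The minimum is over $O(1)$ pairs with $\nu\ge0$, which do not depend on $\rho$. Take the pair that is optimal at $t=1+\epsilon$. Then $\phi(1)\le\nu\rho+\eta$, so $\epsilon\,\nu\rho\le\phi(1+\epsilon)-\phi(1)$. With $h=\pi$, this shows that $\eta$ is the number required in (ii).

Now take $h=-\ell_j$ and put $\nu'=\nu+e_j$. The largest slack of constraint $j$ on $K_{1+\epsilon}\cap H$ is $w_j=(1+\epsilon)\nu'\rho+\eta$. Since $H$ is live, $\nu'\rho+\eta\ge\rho_j+\phi(1)\ge0$. Therefore

$$\epsilon\,\nu'\rho+\eta^+\le w_j\le2\nu'\rho+\eta^+ .$$

So $w_j$ is within a constant factor of one of the terms $\eta^+\rho_0,\nu'_1\rho_1,\dots,\nu'_m\rho_m$.

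The average of $m$ points attaining the $m$ largest slacks has slack at least $w_j/m$ in each constraint $j$. Hence $D_H\asymp\{z\in\vec H:|\vec\ell_j(z)|\le w_j\text{ for all }j\}$, where $\vec\ell_j$ is the linear part of $\ell_j$. Keep $d$ of the forms $\vec\ell_j/w_j$ whose determinant on $\vec H$ has the largest absolute value. This enlarges the body by a factor at most $d$ and gives (i). ∎

## 4 Proof sketch for Theorem 1.4

We certify that $\rho$ is free by branching on directions of bounded width, as in Lenstra's algorithm [17]. The tree has bounded size, and the task is to count the trees needed as $\rho$ varies. Parametric versions of this branching appear in [13].

Each leaf of dimension $d$ contains $2^d$ residue classes of $\mathbb Z^n$ modulo $2$. If two leaves share a class, their midpoint is again a flat, and directions found for it also have bounded width on both leaves. We may therefore charge the choice of a direction to the classes of the leaf. Each class receives a budget $T^{1/4}$, where $T$ is the logarithmic range of the problem. Choosing a direction in dimension $d$ costs at most $T^{d-1}$, and $d-1\le2^d/4$.

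The difficulty is that the same classes may be charged again further down the tree. This can happen when $d\ge4$ and the slice is very long along a rational subspace $L$ of dimension at least two. In that case we show that most right-hand sides need to be known only roughly. Each one that must be known accurately is blocked by its own translate of $L$. The four or more classes of this translate can then be removed from all leaves, and their budget pays for that right-hand side.

## 5 Proof of Theorem 1.4

Put $b=\beta^{1/3}$, and decrease $\epsilon$ so that $\epsilon\le1$ and $b\ge1+\epsilon$. Call $\rho$ *admissible* if its entries are integer powers of $b$, and $K_{1+\epsilon}$ lies in $[-\Delta,\Delta]^n$ and contains no integral point.

A vector as in the theorem becomes admissible after division by $1+\epsilon$ and rounding down. So it suffices to list free vectors $\rho'$ such that each admissible $\rho$ satisfies $\rho\le(1+\epsilon)\rho'$ for one of them.

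### 5.1 Branching trees

The root of a tree is $\mathbb R^n$, which is discarded at once if it is not live. Suppose $H$ is a live leaf and $\pi$ is a direction on $\vec H$ with $\|\pi\|_{D_H}=O(1)$. We may take $\pi$ primitive and extend it to an integral vector. By Lemma 3.3(ii), one of $O(1)$ pairs of integers $t_-\le t_+$, with $t_+-t_-=O(1)$, bounds $\pi$ on $K_1\cap H$.

To *branch* on $H$, we create the children $H\cap\{\pi x=t\}$ for integers $t_-\le t\le t_+$. We discard the children that are not live. We also discard the two polyhedra $H\cap\{\pi x\le t_--1\}$ and $H\cap\{\pi x\ge t_++1\}$. Given $\pi$, a branching has $O(1)$ possible outcomes.

From now on, *leaf* means a live node that has not been branched on. A tree is *complete* if it has no leaf.

**Lemma 5.1.** *A complete tree of size $O(1)$ determines $O(1)$ free vectors $\rho'$ such that every $\rho$ for which all discarded sets miss $K_1$ satisfies $\rho\le(1+\epsilon)\rho'$ for one of them.*

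*Proof.* The discarded sets cover $\mathbb Z^n$. Let $G_i$ be one of them. By Farkas' lemma, one of $O(1)$ vectors $\nu^i\ge0$, determined by $G_i$, satisfies $\sum_j\nu^i_j\ell_j\ge1$ on $G_i$ and $\nu^i\rho<1$. Fix these vectors. Then every $\rho'$ with $\nu^i\rho'<1$ for all $i$ is free.

Put $a_j=1/\max_i\nu^i_j$, so that $\rho_j<a_j$. Round $\rho_j$ up to a multiple of $\epsilon a_j/m$, or to $\infty$ if $a_j=\infty$. Then divide by $1+\epsilon$. The result is free and has $O(1)$ possible values. ∎

### 5.2 The potential

A *class* is a coset of $2\mathbb Z^n$ in $\mathbb Z^n$. We say that a flat *contains* a class if it meets it. A flat of dimension $d$ contains exactly $2^d$ classes. If flats $H,H'$ share a class, then $(H+H')/2$ is a flat parallel to $\vec H+\vec H'$. It is live if both are live.

A *state* consists of a tree, a number $w$, and a compact symmetric convex set $E_\sigma$ for each class $\sigma$. An admissible $\rho$ is *consistent* with the state if:

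- the leaves are live and the discarded sets miss $K_1$;
- the direction $\pi$ used at each internal node $N$ satisfies $\|\pi\|_{D_N}\le w$;
- $D_H\subseteq E_\sigma$ whenever the leaf $H$ contains $\sigma$.

The *potential* of the state is
$$\Phi=\prod_\sigma\operatorname{sz}(E_\sigma)^{1/4}\ \ge1 .$$

**Lemma 5.2.** *Every state with a leaf has a finite set of successors, each obtained by at least one and at most $O(1)$ branchings and having $w=O(1)$, with two properties. Every $\rho$ consistent with the state is consistent with a successor. The potentials of the successors sum to $O(\Phi)$. The constants depend only on $n,m,\epsilon$, the size of the current tree and the current $w$.*

We first finish the proof of Theorem 1.4 using this lemma. Start from the root with all $E_\sigma=[-2\Delta,2\Delta]^n$. The initial potential is $O((1+\log_b\Delta)^{2^{n-2}})$.

Apply Lemma 5.2 repeatedly. After $i$ applications, the tree size and $w$ are bounded by a function of $i,n,m,\epsilon$. List the numbers of leaves of dimensions $n,n-1,\dots,1$. This vector decreases lexicographically at each application. The sequences of such vectors, taken over all instances, therefore form a finitely branching tree with no infinite path. By König's lemma, the number of applications is bounded in terms of $n,m,\epsilon$.

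Hence all constants are uniform, and the final states have total potential $O((1+\log_b\Delta)^{2^{n-2}})$. Each has potential at least $1$, so this bounds their number. Lemma 5.1 completes the proof.

### 5.3 Proof of Lemma 5.2

Given $\rho$, we record enough information to determine a successor, and we count the possible records. Choices among $O(1)$ possibilities cost only a constant factor.

**Midpoints.** Suppose leaves $H,H'$ share a class, but $M=(H+H')/2$ is contained in no leaf. Follow $M$ down from the root. As long as the branching direction is constant on $M$, the flat $M$ lies in a live child. So we reach a node $N\supseteq M$ whose direction $\pi$ is not constant on $M$, say not constant on $H$. Taking midpoints with a point of $K_1\cap H'$ shows that $D_H\subseteq2D_N$. Branch on $H$ with $\pi$. This gives $O(1)$ successors of unchanged potential.

We may now assume that all such midpoints lie in leaves. Draw an arc from the leaf $H$ to the leaf $H''$ if $H''\supseteq(H+H')/2$ for some leaf $H'$ sharing a class with $H$. An arc implies $D_H\subseteq2D_{H''}$.

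Let $\mathcal Y$ be a strongly connected component with no outgoing arc. Its members are parallel to one subspace $S$, of dimension $d$. Let $\Sigma$ be the set of classes they contain, so $|\Sigma|\ge2^d$. Choose $\sigma_0\in\Sigma$ minimizing $T=\operatorname{sz}(E_{\sigma_0})$. Choose $H_0\in\mathcal Y$ containing $\sigma_0$, and put $D=D_{H_0}$. Then:

$$
\text{if a leaf }H'\text{ shares a class with }H\in\mathcal Y,\text{ then }(H+H')/2\in\mathcal Y\text{ and }D_{H'}\subseteq O(1)\,D. \tag{2}
$$

Since $K_{1+\epsilon}$ has no integral point, $d\ge1$, and the flatness theorem gives a direction with $\|\pi\|_D=O(1)$. If $d=1$, the primitive direction is unique up to sign, and we branch on $H_0$.

Let $d\ge2$. By Lemma 3.3(i), after $O(1)$ choices we have $D\asymp B_u$ for a known basis. Rescale the basis vectors by powers of $b$ to be as long as possible within a fixed $O(1)$ multiple of $E_{\sigma_0}$. Then $u\ge0$ and $\operatorname{sz}(B_0)=O(T)$. Moreover, $u$ is thin for a suitable constant $\kappa\ge3$.

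Suppose we record a vector $0\le u'\le u$. By (2), we may replace $E_\sigma$ by an $O(1)$ multiple of $B_{u'}$ for all $\sigma\in\Sigma$. This multiplies the potential by

$$
O\Big(\big(\operatorname{sz}(B_{u'})/T\big)^{2^{d-2}}\Big). \tag{3}
$$

**The case $d\in\{2,3\}$.** Record a minimal thin $u'\le u$, make this replacement, and branch on $H_0$ with a direction witnessing that $u'$ is thin. Here $2^{d-2}=d-1$. By (3) and Lemma 3.2(iii), the total potential is $O(\Phi)$.

**The case $d\ge4$.** If $u$ is easy, branch on $H_0$ with a member of $\Pi$. Otherwise we proceed in four steps.

*Step 1: reducing the range.* Record the power of two $\theta$ with $\theta/2<\operatorname{sz}(B_u)\le\theta$, and a vector $u'$ from Lemma 3.2(iv). Make the replacement above. By (3), these intermediate states have total potential

$$O(\Phi)\sum_\theta(\theta/T)^{2^{d-2}-(d-1)}=O(\Phi),$$

because $\theta=O(T)$ and the exponent is positive. It remains to continue from each intermediate state while increasing the total potential by only a constant factor.

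Rename $B_{u'}$ as $B_0$ and apply Lemma 3.2 again, now with range $O(\theta)$. If $u$ is now easy, or if $\theta$ is below a suitable constant, then $O(1)$ directions suffice to branch on $H_0$. So assume that neither holds.

*Step 2: finding the long subspace.* Put $t_i=\max\{1,\log_b(1/\lambda_i(B_u))\}$. We have $t_2>\theta/2$, and $t_d=O(1)$ since $u$ is thin.

Let $A$ be a large constant, to be fixed in Step 3. As $\theta$ is large, there is a least $e\in\{2,\dots,d-1\}$ with $t_{e+1}\le t_e/A$. Let $\tau$ be the power of two in $[t_e/A,2t_e/A)$. Then $\tau=\Theta(\theta)$, $\tau\le\theta$, and

$$\lambda_e(B_u)\le b^{-A\tau/2},\qquad\lambda_{e+1}(B_u)\ge b^{-\tau}.$$

Take lattice vectors attaining the first $e$ minima. Let $L$ be their span and $\Xi$ the parallelepiped they generate.

We claim that $L$ has $O(1)$ possibilities. There are $d-e$ independent directions with $\|\pi\|_u\le b^{2\tau}$, by Mahler's theorem. Every direction with $\|\pi\|_u\le b^{3\tau}$ vanishes on $L$, by integrality. Round $u$ up to a vector $\tilde u$ of multiples of $\tau$. Then the directions with $\|\pi\|_{\tilde u}\le b^{2\tau}$ span the annihilator of $L$. By Lemma 3.2(i), this set of directions is determined by the sets $W\cap(-\infty,\tilde u_i+2\tau]$. Each of these has $O(1)$ possibilities, because $W$ consists of $O(1)$ intervals of length $O(\tau)$.

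Record $\tau$ and $L$.

*Step 3: selecting the accurate right-hand sides.* Put $K'=K_{2b^\tau}$. For $x\in K'+L$, let $\mu(x)$ be the largest $t\ge0$ such that $K'\cap(x+L)$ contains a translate of $t\,\Xi$. The function $\mu$ is concave and constant along $L$. It is the minimum of $O(1)$ affine functions, as one sees by projecting the polytope $\{(x,t):t\ge0,\ x+t\,\Xi\subseteq K'\}$ along $L$.

Let $\mathcal G$ be the set of flats $z+L$, with $z$ integral, that meet $K'$ and lie in a member of $\mathcal Y$. For $H\in\mathcal Y$, contracting $K'\cap H$ towards a point of $K_1\cap H$ shows that its difference body lies in $O(b^\tau)B_u$.

In $S/L$, the first minimum of the projection of $B_u$ is at least $\lambda_{e+1}-e\lambda_e\ge b^{-\tau}/2$. So the projection of $O(b^\tau)B_u$ contains $b^{O(\tau)}$ lattice points. By Lemma 3.1, the finite values of $\log_b\mu$ on $\mathcal G$ lie in $O(1)$ intervals of length $O(\tau)$. Hence there is $\delta$ with

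$$4b^\tau/\epsilon\le\delta\le b^{C_1\tau}$$

such that $\mu$ takes no value in $[\delta/2,\delta)$ on $\mathcal G$. The constant $C_1$ does not depend on $A$, and we fix $A$ much larger than $C_1$.

Call $F\in\mathcal G$ *thick* if $\mu(F)\ge\delta$. Thick flats have two properties.

(a) *No thick flat meets $K_{1+\epsilon/2}$.* Otherwise contract $K'\cap F$ towards a common point, by the factor $\epsilon/(4b^\tau)$. The image lies in $K_{1+\epsilon}\cap F$ and contains a translate of $\Xi$, hence an integral point.

(b) *Let $F$ be thick. Let $z$ be an integral point of a leaf, such that $F$ contains the class of $z$ and $z+L$ meets $K'$. Then $(F+z)/2$ is thick.* Indeed, this flat lies in $\mathcal G$ by (2). It has $\mu\ge\delta/2$ by concavity, hence $\mu\ge\delta$.

Let $\nu$ range over generators of the $O(1)$ extreme rays of the cone $\{\nu\ge0:\sum_j\nu_j\vec\ell_j=0\text{ on }L\}$. Put $\ell_\nu=\sum_j\nu_j\ell_j$. By Farkas' lemma, $x+L$ meets $K_t$ if and only if $\ell_\nu(x)\le t\,\nu\rho$ for all $\nu$. By (a), no thick flat satisfies all the inequalities

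$$\ell_\nu<\zeta_\nu,\qquad\text{where initially }\zeta_\nu=(1+\epsilon/2)\,\nu\rho .$$

We now use the argument of Bell and Scarf. Increase the $\zeta_\nu$ one at a time, each as far as possible while preserving this property. Let $J$ be the set of $\nu$ for which $\zeta_\nu$ remains finite. As $\mathcal G$ is finite, for each $\nu\in J$ there is a thick flat $F_\nu$ on which $\ell_\nu=\zeta_\nu$ and all other inequalities are strict.

No two of the $F_\nu$ share a class. Otherwise their midpoint would be thick by (b) and would satisfy all the strict inequalities. Let $\Sigma'\subseteq\Sigma$ be the set of classes contained in the $F_\nu$. Since $e\ge2$,

$$|\Sigma'|=2^e|J|\ge4|J|. \tag{4}$$

Put
$$\Omega=\{x\in K':\ \ell_\nu(x)<(1+\epsilon/2)\,\nu\rho\ \text{ for }\nu\in J\}.$$
This set contains $K_{1+\epsilon/4}$ and meets no thick flat. We claim that $\Omega\cap H$ has width $O(1)$ in some direction on $\vec H$ in each of two cases.

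- *$H$ is a live flat inside a leaf and contains a class of some $F_\nu$.* If $z\in\Omega\cap H$ were in this class, then $(F_\nu+z)/2$ would be thick by (b) and would satisfy all the strict inequalities. So $\Omega\cap H$ misses a coset of $2(\vec H\cap\mathbb Z^n)$ in $H$, and the flatness theorem applies.

- *$H=H_0$.* The set $K_{1+\epsilon/4}\cap H_0$ contains a translate of $D/(4(d+1))$. Also $\Xi\subseteq O(b^{-A\tau/2})D$. By the choice of $A$, some $x^*\in\Omega\cap H_0$ therefore has $\mu(x^*)\ge2\delta$. The set $(x^*+(\Omega\cap H_0))/2$ lies in $\Omega$, and $\mu\ge\delta$ on it. So it has no integral point, and the flatness theorem applies again.

*Step 4: removing the classes in $\Sigma'$.* Record $J$ and $\Sigma'$. For each $\nu\in J$, record an index $j(\nu)$ maximizing $\nu_j\rho_j$, and scale $\nu$ so that $\nu_{j(\nu)}=1/m$. Then $\nu\rho\le\rho_{j(\nu)}\le m\,\nu\rho$.

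Consider a second system of inequalities, consisting of:

- the functions $\ell_j$, with *rough* right-hand sides $\hat\rho_j$ obtained by rounding $\rho_j$ up to a power of $b^\tau$;
- the functions $\ell_\nu$ for $\nu\in J$, with *accurate* right-hand sides $\hat\rho_\nu=\rho_{j(\nu)}$.

Define $\hat K_t$ and $\hat D_H$ for this system. We have $K_t\subseteq\hat K_t$ and $\hat K_{1+\epsilon}\subseteq K'$. Hence $D_H\subseteq\hat D_H\subseteq O(b^\tau)D_H$ for every live flat $H$.

Contracting $\hat K_{1+\epsilon}\cap H$ towards a point of $K_1\cap H$, by the factor $\epsilon/(4m)$, maps it into $\Omega\cap H$. So in both cases of Step 3, some direction has $\|\pi\|_{\hat D_H}=O(1)$.

Branch on $H_0$ with such a direction. Then keep branching in the same way on any leaf that contains a class in $\Sigma'$, until there is none. The widths are uniformly bounded and dimensions decrease, so this takes $O(1)$ branchings.

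We count the records needed to choose these directions. A leaf of dimension one needs none. For any other leaf $H$, apply Lemma 3.3(i) to the second system. By (2) and Step 1, $\hat D_H$ lies in a known body with $\operatorname{sz}=O(\theta)$. So after $O(1)$ choices we have $\hat D_H\asymp B_v$ for a new known basis, where $\operatorname{sz}(B_0)=O(\theta)$ and $v\ge0$ is thin. Each $v_i$ is a known integer, or a known integer minus $\log_b$ of one entry of $\hat\rho$.

By Lemma 3.2(ii), a minimal thin vector below $v$, and hence a direction, can be chosen from the comparisons of the $v_i$ with the integers in the corresponding set $W$. Record which interval of $W$, or of its complement, contains each $v_i$. If $v_i\in W$, record the corresponding entry of $\hat\rho$, unless it has been recorded before.

A rough entry then has $O(\theta/\tau)=O(1)$ possible values, and an accurate entry has $O(\theta)$. Each entry is recorded at most once. Thus the intermediate state has $O(\theta^{|J|})$ successors.

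Finally, no leaf contains a class in $\Sigma'$, so we set $E_\sigma=\{0\}$ for these classes. Before this change, each of them had $E_\sigma\supseteq D$, so its value $\operatorname{sz}(E_\sigma)$ was at least a constant times $\theta$. By (4), the potential is multiplied by $O(\theta^{-|J|})$, which cancels the number of successors. This proves Lemma 5.2, and with it Theorem 1.4. ∎

## 6 The corner model with a large factor

In this section we prove Theorem 1.3(i). The idea is that one split takes care of all solutions outside a single hyperplane.

Scale the rays to be integral. This preserves $N_\alpha$ and gives size $O(\varphi)$. Put $b=\alpha/(2n\omega_n)\ge2$ and $T=1+\varphi/\log\alpha$.

**Lemma 6.1.** *There is a list of $O(k^nT^{n-1})$ primitive vectors $\pi\in\mathbb Z^n$ such that, for each valid $c>0$, one of them satisfies $2|\pi r^j|\le\alpha c_j$ for all $j$.*

*Proof.* If the rays do not span $\mathbb R^n$, take one $\pi$ orthogonal to all of them. Otherwise round $c$ up to a vector $\bar c$ of powers of $b$. Let $b^{-h}$ be the largest power of $b$ less than $1/(n\omega_n)$, and put $\tilde c_j=\max\{\bar c_j,b^{-h}\}$.

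Choose $n$ of the vectors $r^j/\tilde c_j$ whose determinant has the largest absolute value. Write them as $b^{-u_i}g_i$, where $g_i=b^hr^{j_i}$ and $u\ge0$. Then $\operatorname{sz}(B_0)=O(T)$. The simplex with vertices $f$ and $f+b^{-u_i}g_i$ has no interior integral point, since $\tilde c$ is valid. So $u$ is thin with $\kappa=\omega_n$.

For each choice of $n$ independent rays, list one primitive direction per minimal thin vector. By Lemma 3.2(ii), the list has the required length. One of its members satisfies $|\pi r^j|\le\omega_n\tilde c_j$ on the chosen rays, and hence $|\pi r^j|\le n\omega_n\tilde c_j$ on all rays.

If $\tilde c_j\ne\bar c_j$, this bound is less than $1$, so $\pi r^j=0$. Thus $|\pi r^j|\le n\omega_n\bar c_j\le\alpha c_j/2$ for all $j$. ∎

*Proof of Theorem 1.3(i).* All vertices of $Q$ have $\|x\|_\infty\le\Delta=2^{O(\varphi)}$. For each listed $\pi$, let $t$ be an integer nearest to $\pi f$. Every solution with $\pi x\ne t$ satisfies $\sum_j2|\pi r^j|s_j\ge1$.

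The solutions with $\pi x=t$ form an instance of (1) with $n-1$ integer variables and one side equation. If none of them has $\|x\|_\infty\le\Delta$, take $c'=0$ below. Otherwise choose one such point $x$ as the origin, and use a reduced basis of the lattice in the hyperplane. All such points then have coordinates $O(\Delta)$. Lemma 2.1 gives $O(k^{(n-1)2^{n-1}}T^{2^{n-3}})$ vectors $c'$ for this instance.

For each pair $(\pi,c')$, take the vector with entries $\max\{c'_j,2|\pi r^j|\}$. Its cut holds at all vertices of $Q$, so it is valid. For every valid $c>0$, one of these vectors is at most $\alpha c$. The same follows for all valid $c$ by taking limits. ∎

## 7 Instances that need many cuts

In this section we prove the lower bounds. Adding columns cannot decrease $N_\alpha$, as one sees by setting the new variables to zero. Trivial side equations can also be added. So it suffices to treat the smallest values of $k$ and $p$.

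### 7.1 Separated families

A family of valid vectors is *$\lambda$-separated* if, for any two distinct members $c,c'$, some solution $s$ satisfies $\lambda\sum_j\min\{c_j,c'_j\}s_j<1$.

**Lemma 7.1.** *An $\alpha k$-separated family has at most $N_\alpha(Q)$ members.*

*Proof.* Let valid vectors $\gamma^1,\dots,\gamma^N$ define a relaxation contained in $\alpha Q$, and let $c$ be valid. By duality, $c\ge\sum_i\mu_i\gamma^i$ with $\mu\ge0$ and $\sum_i\mu_i\ge1/\alpha$. A basic solution $\mu$ has at most $k$ nonzero entries, so $\gamma^i\le\alpha kc$ for some $i$. Two members of the family cannot have the same $i$, since $\gamma^i$ is valid. ∎

### 7.2 A corner model with $d$ rays

The use of algebraic units in the next lemma follows Bárány, Howe and Lovász [5].

**Lemma 7.2.** *Fix $d\ge2$. For every integer $M\ge2$ and every $\lambda\ge2$, there is a $d$-row corner model with $d$ rays and size $O(\log M)$ that has a $\lambda$-separated family of $\Omega((1+\log M/\log\lambda)^{d-1})$ vectors. The separating solutions can be chosen with $\sum_js_j<M$.*

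*Proof.* Fix a totally real number field of degree $d$. Its real embeddings map its ring of integers onto a lattice $G\mathbb Z^d$. For $x\in\mathbb Z^d$, the entries of $y(x)=\mathbf 1+2Gx$ are the conjugates of a nonzero algebraic integer. Hence $\prod_j|y_j(x)|\ge1$.

Take a rational matrix $G'$ of size $O(\log M)$ within distance $M^{-C}$ of $G$, for a large constant $C$. The relation $s=\mathbf 1+2G'x$, solved for $x$, defines the corner model.

If $\|y(x)\|_\infty\le M$ or $\|s\|_\infty\le M$, then $\|x\|=O(M)$. In this case $|y_j(x)|=\Omega(M^{1-d})$, and therefore

$$1/2\le s_j/y_j(x)\le2\quad\text{for all }j. \tag{5}$$

Let $A>1$ be chosen below. The family consists of the vectors $c=(A^{e_1},\dots,A^{e_d})$ with integers $e_j$, $\sum_je_j=0$ and all $c_j\ge1/M$. They are valid. Indeed, a solution with $cs<1$ would have $\|s\|_\infty\le M$. By (5) and the arithmetic–geometric mean inequality, it would then satisfy $cs\ge d/2\ge1$.

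For distinct members $c,c'$, put $\gamma=\lambda\min\{c,c'\}$, the minimum being taken entrywise. Then $\prod_j\gamma_j\le\lambda^d/A$. The totally positive units congruent to $1$ modulo $2$ have finite index in the unit group. By Dirichlet's unit theorem, their logarithms form a full lattice in the hyperplane of vectors with sum zero. So one of them, $y=y(x)$, satisfies $\gamma_jy_j\le C'\lambda A^{-1/d}$ for all $j$, where $C'\ge1$ depends only on the field.

Take $A=(3dC'\lambda)^d$. Then $\gamma y\le1/3$, so $\|y\|_\infty\le M$. By (5), the corresponding $s$ is a solution with $\gamma s<1$. As all $\gamma_j\ge1/M$, it has $\sum_js_j<M$. The family has the stated cardinality because $\log A=O(\log\lambda)$. ∎

Together with Lemma 7.1, this proves the first part of Theorem 1.3(ii). Here and below we take $\log M$ to be a small constant times $\varphi$. When $\varphi/\log\alpha$ is bounded, the claimed lower bounds reduce to $N_\alpha\ge1$.

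### 7.3 Independent copies at the vertices of a cube

*Proof of the lower bound in Theorem 1.1.* Let $k=3\cdot2^{n-2}$. Take the two-row instance $f,r^1,r^2$ of Lemma 7.2, with $\lambda=2\alpha k$, and let $\mathcal F$ be its separated family. For each $v\in\{0,1\}^{n-2}$, introduce the three columns

$$(v,f),\qquad(v,f+Mr^1),\qquad(v,f+Mr^2).$$

Consider the instance requiring $x\in\mathbb Z^n$ to be a convex combination of all these columns. Its only side equation is $\sum_js_j=1$.

The first $n-2$ coordinates force every solution to use the columns of a single $v$. Multiplying the last two of its three weights by $M$ gives a solution of the two-row instance. Conversely, each solution of that instance with sum at most $M$ arises in this way, for every $v$.

Choose $c^v\in\mathcal F$ independently for each $v$, and give the three columns the coefficients $0$, $Mc^v_1$ and $Mc^v_2$. All resulting vectors are valid. Two of them differ at some $v$, where Lemma 7.2 provides a separating solution. So we have a $2\alpha k$-separated family with $|\mathcal F|^{2^{n-2}}$ members, and Lemma 7.1 applies. ∎

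### 7.4 Many columns

*Proof of Theorem 1.2(ii).* Let $M$ be a positive integer and put $\eta=1/(8M)$. At each $z\in\{0,1\}^n$, use the local coordinates $\xi_i=(1-2z_i)(x_i-z_i)$. Attach to $z$ the points with local coordinates

$$\pm\eta(e_i-te_n),\qquad i=1,\dots,n-1,\quad t=1,\dots,M.$$

Require $x\in\mathbb Z^n$ to be a convex combination of all $k=2^{n+1}(n-1)M$ points.

Independently for each $z$, choose $\vartheta^z\in\{\frac12,\frac32,\dots,M+\frac12\}^{n-1}$ and put $h_z=\xi_n+\sum_{i<n}\vartheta^z_i\xi_i$. The function $h_z$ vanishes at $z$ and is positive at every point attached to another vertex. Give coefficient $0$ to each point attached to $z$ at which $h_z>0$.

The convex hull of all points with coefficient $0$ lies in $(-1,2)^n$, and every $h_z$ is positive on it. So it contains no integral point. By compactness, a sufficiently large coefficient on the remaining points gives a valid vector.

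For two different choices, the two sets of points with coefficient $0$ together contain an opposite pair $\pm\eta(e_i-te_n)$ at some $z$. The midpoint of this pair is $z$. Thus the family is $\lambda$-separated for every $\lambda$. It has $(M+1)^{(n-1)2^n}$ members. ∎

### 7.5 Removing the side equation

We finish the proof of Theorem 1.3 by placing $f$ close to a lattice hyperplane. This is the mechanism of the pyramid construction of Averkov, Basu and Paat [3], which is related to the flat Type 2 triangles of [7].

Take an instance of Section 7.3 or 7.4 with $n-1\ge2$ integer variables. It has the form $x=\sum_jr^js_j$, $\sum_js_j=1$, and comes with a $2\alpha k$-separated family. Put $\delta=1/\lceil2\alpha k\rceil$, and replace the side equation by

$$x_0=-\delta+\delta\sum_js_j,\qquad x_0\in\mathbb Z .$$

This gives an $n$-row corner model and adds $O(\log(k\alpha))$ to the size.

The solutions with $x_0=0$ are the old solutions, and all others satisfy $\delta\sum_js_j\ge1$. Hence $c+\delta\mathbf 1$ is valid whenever $c$ was valid for the old instance. If $s$ separated two members $c,c'$ of the old family, then

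$$\alpha k\sum_j\big(\min\{c_j,c'_j\}+\delta\big)s_j<\tfrac12+\tfrac12=1.$$

So the new family is $\alpha k$-separated. By Lemma 7.1, the instances of Section 7.3 give the second part of Theorem 1.3(ii), and those of Section 7.4 give Theorem 1.3(iii). ∎
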